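# When Does Risk Aversion Delay Technology Adoption?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) may adopt a technology, reject it, or spend part of her wealth on signals about its benefit. Greater risk aversion is known to favor rejection, but it can make the DM either more or less willing to adopt without further evidence. We determine which pairs of utility functions are free of this ambiguity. We assume a finite horizon, bounded benefits, conditionally independent signals, and smooth increasing utilities ordered by risk aversion. With monotone-likelihood-ratio (MLR) signals, we ask when adoption by the more risk-averse DM always implies adoption by a more risk-tolerant DM who is at least as optimistic in the likelihood-ratio order. This holds if and only if a static index, the price of a small chance of clairvoyance, is suitably ordered. For exponential utilities with coefficients $a>b>0$ and best-case gain $h$, adoption regions are nested in every MLR problem if and only if $2a(1-e^{-bh})\le(a+b)(1-e^{-ah})$. For other utilities we give a sufficient risk tolerance bound. We also find the exact condition for nesting when signals need not satisfy the MLR property.

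**Keywords:** dynamic programming • value of information • comparative risk aversion

## 1. Introduction

Two growers are offered the same irrigation system. They have the same wealth, read the same reports, and can pay for the same field trials, but one is more risk averse than the other. We would expect the cautious grower to want at least as much evidence before buying. Expected utility theory does not guarantee this. A trial makes a bad purchase less likely, but its cost makes a bad purchase more painful. The cautious grower may therefore buy at once while her bolder neighbor keeps testing.

Smith and Ulu (2017, hereafter SU) exhibit such reversals in a dynamic programming model of technology adoption. They prove one positive comparison of adoption policies: with MLR signals, a risk-neutral DM adopts whenever a DM with constant absolute risk aversion (CARA) does. They show that the comparison can fail between two CARA DMs, and they argue that risk tolerance bounds cannot exclude reversals. This leaves open the question of when risk aversion does delay adoption.

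Our answer uses the index

$$
I_u(w,\pi)=\frac{\mathbb E[(u(w)-u(w+\tilde\theta))^+\mid\pi]}{\mathbb E[u'(w+\tilde\theta)\mid\pi]},\tag{1}
$$

where $w$ is wealth and $\pi$ is the prior on the benefit $\theta$. A DM who is about to adopt would pay approximately $\varepsilon I_u$ for a small probability $\varepsilon$ of learning $\theta$ first.

The main result, Theorem 4.1, shows that this one-shot purchase governs all sequential MLR problems. If a more risk-tolerant and weakly more optimistic DM ever waits when the other DM adopts, then some small one-shot purchase already produces a reversal. The theorem allows any finite horizon and any finite menus of MLR information sources. If either DM has monotonic adoption policies, it is enough to compare the two indices at common priors that leave the more risk-averse DM indifferent between adopting and rejecting.

The criterion gives explicit answers. For two CARA DMs, the possibility of a reversal depends on the best-case gain and not on the worst-case loss. If that gain is at most $\ln2$ times a CARA DM's risk tolerance, no more risk-averse CARA DM adopts where she would not, and $\ln2$ is the best constant. For general utilities, a bound on the stakes suffices when the gap between the two coefficients of risk aversion varies by less than a factor of two.

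Without the MLR property the exact condition is stronger (Theorem 6.1). It fails for every pair of distinct, strictly risk-averse CARA utilities. For comparisons with a risk-neutral DM at all wealth levels, it holds exactly when absolute risk aversion is nondecreasing.

Section 2 presents the model and an example, and Section 3 collects preliminaries. Section 4 proves the main theorem, and Section 5 derives the explicit conditions. Sections 6 and 7 consider arbitrary signals and discounting.

### 1.1. Literature Review

The model descends from Wald (1945) through McCardle (1985) and Ulu and Smith (2009). SU add risk aversion and give sufficient conditions for adoption policies to be monotonic in the prior. We borrow their idea of dividing a utility difference by the expectation of a scaling function. Our scaling function differs from theirs and varies with both wealth and the DM. Our treatment of Bayesian updating follows the likelihood-ratio arguments of Lovejoy (1987) and Ulu and Smith (2009).

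The one-period question goes back to LaValle (1968), and Hilton (1981) records that the value of information has no general monotonic relationship with risk aversion. Abbas et al. (2013) consider DMs who would accept an investment without information. They show that the more risk-averse DM values perfect information more, but that this can fail for partition information. Bakır (2015) obtains monotonicity results for selling prices of information. Our results concern buying imperfect information, possibly many times.

Pratt's (1964) order compares a lottery with a sure amount. Comparing two lotteries requires a stronger order on utilities, as in Ross (1981), or single-crossing distributions, as in Jewitt (1987) and Pease and Whitmeyer (2026). Waiting and adopting need not generate single-crossing wealth distributions, so we follow Ross's approach and seek the appropriate order on utilities.

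Whitmeyer (2023) and De Lara (2026) characterize changes in a decision problem that raise the utility value of all information. Whitmeyer (2026) characterizes comparative risk aversion under rational inattention, where information costs are subtracted from utility. Here costs are subtracted from wealth, which is the source of the difficulty. Finally, our device of letting the DM stop partway through a payment is related to the use of truncated plans by Quah and Strulovici (2013) to compare discount rates.

## 2. The Model

### 2.1. The Model

The benefit $\theta$ lies in $\Theta=[-\ell,h]$, where $\ell,h>0$. Decisions are made at wealth levels in an open interval $W$. Utility functions are twice continuously differentiable on $W+\Theta$ with positive first derivative, and $\rho_u=-u''/u'$. "Increasing" is meant in the weak sense.

We identify DMs with their utility functions. **Throughout, $u$ is at least as risk averse as $v$:**

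$$
\Delta=\rho_u-\rho_v\ge0\quad\text{on }W+\Theta .
$$

Thus $g=v'/u'$ is increasing, with $g'=g\Delta$.

An *information source* has a cost $c\ge0$ and a likelihood $L(x\mid\theta)>0$ for a real-valued signal. It is *MLR* if

$$
L(x'\mid\theta')L(x\mid\theta)\ge L(x'\mid\theta)L(x\mid\theta')\quad\text{for }x'\ge x,\ \theta'\ge\theta .
$$

Signals are independent given $\theta$. We write $f(x;\pi)$ for the predictive density and $\Pi(\pi,x)$ for the posterior. Densities may be taken with respect to any dominating measure, so discrete distributions are included.

A *problem* specifies a finite horizon and a finite menu of sources for each period. In an *MLR problem*, every source is MLR. Let $A_u(w,\pi)=\mathbb E[u(w+\tilde\theta)\mid\pi]$. With $k$ opportunities to gather information remaining, the value function is

$$
U^u_k(w,\pi)=\max\begin{cases}
A_u(w,\pi)&\text{(adopt)},\\
u(w)&\text{(reject)},\\
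\max_{(c,L)}\int U^u_{k-1}(w-c,\Pi(\pi,x))f(x;\pi)\,dx&\text{(wait)},
\end{cases}\tag{2}
$$

where waiting is unavailable if $k=0$. We consider only pairs $(k,w)$ from which wealth stays in $W$ whichever sources are bought. SU's basic model has one source that is the same in every period.

We say that a DM *adopts* if adoption attains the maximum in (2). Adoption regions are *nested* in a problem if, at every $(k,w,\pi)$, $v$ adopts whenever $u$ does.

### 2.2. An Illustrative Example

Let $u(y)=-4^{-y}$ and $v(y)=-2^{-y}$, with $w=0$. The benefit is $-1$ with probability $0.2$ and $4$ with probability $0.8$. Both DMs prefer adopting to rejecting, since $A_u=-0.803125$ and $A_v=-0.45$.

One test is available. It detects a bad technology with probability $1/4$ and gives no false alarms. (A small false-alarm rate would not change the conclusion.) Buying the test and rejecting only after an alarm yields expected utilities $-0.653125\cdot4^c$ for $u$ and $-0.4\cdot2^c$ for $v$. So $u$ would pay at most about $0.149$, while $v$ would pay about $0.170$. At $c=0.16$, the more risk-averse DM adopts and the more risk-tolerant DM waits.

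Theorem 5.2 shows that the large gain is essential. For these two DMs, a reversal can occur in some MLR problem if and only if $h>\log_23\approx1.58$.

## 3. Preliminaries

We write $\pi_2\succeq_{LR}\pi_1$ if $\pi_2(\theta')\pi_1(\theta)\ge\pi_2(\theta)\pi_1(\theta')$ for all $\theta'\ge\theta$. The following facts are known.

**Proposition 3.1 (The Likelihood-Ratio Order).** *Suppose $\pi_2\succeq_{LR}\pi_1$.*

*(i) The prior $\pi_2$ first-order stochastically dominates $\pi_1$. For an MLR source, $f(\cdot\,;\pi_2)$ likewise dominates $f(\cdot\,;\pi_1)$.*

*(ii) If $\phi_1,\phi_2\ge0$ satisfy $\phi_2(\theta')\phi_1(\theta)\ge\phi_2(\theta)\phi_1(\theta')$ for $\theta'\ge\theta$, then $\phi_2\pi_2\succeq_{LR}\phi_1\pi_1$ after normalization.*

*(iii) Let $n,s\ge0$ be bounded, with $s$ positive exactly on $\{\theta<0\}$ and $n/s$ increasing there. If both denominators are positive, then*

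$$
\frac{\mathbb E[n\mid\pi_2]}{\mathbb E[s\mid\pi_2]}\ge\frac{\mathbb E[n\mid\pi_1]}{\mathbb E[s\mid\pi_1]} .
$$

Part (i) is contained in SU's Proposition 3.1, and part (ii) follows by multiplying two inequalities. Part (iii) is a case of SU's Proposition 6.2(i). It holds because the cross-multiplied difference is the integral over $\theta<\theta'$ of

$$
[n(\theta')s(\theta)-n(\theta)s(\theta')]\,[\pi_2(\theta')\pi_1(\theta)-\pi_2(\theta)\pi_1(\theta')]\ge0 .
$$

At wealth $w$, let $s_u(\theta)=(u(w)-u(w+\theta))^+$ be the regret from adopting. Write $\mathbb E[X;\Gamma]$ for $\mathbb E[X\mathbf 1_\Gamma]$. Suppressing the arguments $(w,\pi)$, define

$$
\begin{aligned}
S_u&=\mathbb E[s_u(\tilde\theta)], &
P_u&=\mathbb E[(u(w+\tilde\theta)-u(w))^+],\\
K_u^-&=\mathbb E[u'(w+\tilde\theta);\tilde\theta<0], &
K_u^+&=\mathbb E[u'(w+\tilde\theta);\tilde\theta\ge0],\\
B_u&=u'(w)\Pr(\tilde\theta<0), &
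Y_u&=\mathbb E[u(w+\tilde\theta^+)] .
\end{aligned}
$$

We call $S_u$ the *downside* and $P_u$ the *upside*. The DM weakly prefers adopting to rejecting when $P_u\ge S_u$. With $K_u=K_u^-+K_u^+$, the index (1) is $I_u=S_u/K_u$.

The quantity $Y_u$ is the expected utility with free clairvoyance, so $U_k^u\le Y_u$. With primes denoting derivatives in wealth,

$$
Y_u-A_u=S_u,\qquad Y_u-u(w)=P_u,\qquad Y_u'=K_u^++B_u,\qquad S_u'=B_u-K_u^- .\tag{3}
$$

**Definition 3.1 (Residual Regret).** When $S_u>0$, the *residual regret* is

$$
r^u_k(w,\pi)=\frac{Y_u-U_k^u}{S_u}.
$$

This is the shortfall of the optimal policy from clairvoyance, as a fraction of the shortfall of immediate adoption. It lies between $0$ and $\min\{1,P_u/S_u\}$, and it equals $1$ exactly when the DM adopts. When $S_u=0$, she always adopts.

In comparisons, subscript 1 refers to $(u,\pi_1)$ and subscript 2 to $(v,\pi_2)$. The *regret-weighted priors* are $\hat\pi_1\propto s_u\pi_1$ and $\hat\pi_2\propto s_v\pi_2$.

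**Proposition 3.2 (Static Comparisons).** *The ratio $s_v/s_u$ is increasing on $\{\theta<0\}$. If $\pi_2\succeq_{LR}\pi_1$ and $S_1,S_2>0$, then*

$$
P_2/S_2\ge P_1/S_1,\qquad B_2/S_2\ge B_1/S_1,\qquad\hat\pi_2\succeq_{LR}\hat\pi_1 .
$$

**Proof.** The ratio $s_v(\theta)/s_u(\theta)$ is the $u'$-weighted average of the increasing function $g$ over $[w+\theta,w]$, so it increases with $\theta$. Proposition 3.1(ii) then orders the regret-weighted priors.

For the two inequalities, first change $\pi_1$ to $\pi_2$ with $u$ fixed. Both ratios increase by Proposition 3.1(iii). Next change $u$ to $v$, scaled so that $g(w)=1$. Then $v'\le u'$ below $w$ and $v'\ge u'$ above $w$. So $S$ decreases, $P$ increases, and $B$ is unchanged. □

## 4. Comparing Adoption Policies

Our main result allows the two DMs to differ in beliefs as well as risk attitudes.

**Theorem 4.1 (Exact Comparison with MLR Signals).** *Let $u$ be at least as risk averse as $v$. The following are equivalent.*

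*(i) In every MLR problem and at every $(k,w)$, if $u$ adopts with $\pi_1$ and $\pi_2\succeq_{LR}\pi_1$, then $v$ adopts with $\pi_2$.*

*(ii) The same holds in every one-period MLR problem with a single binary source.*

*(iii) For all $w\in W$ and all $\pi_2\succeq_{LR}\pi_1$ with $A_u(w,\pi_1)\ge u(w)$,*

$$
I_v(w,\pi_2)\le I_u(w,\pi_1).\tag{4}
$$

*(iv) In every MLR problem, $r^v_k(w,\pi_2)\ge r^u_k(w,\pi_1)$ whenever $\pi_2\succeq_{LR}\pi_1$ and both downsides are positive.*

Clearly (i) implies (ii). To see that (iv) implies (i), note that $v$ adopts if $S_2=0$. Otherwise $S_1>0$ by stochastic dominance, and $r_k^u=1$ forces $r_k^v=1$. The next two subsections prove that (ii) implies (iii) and that (iii) implies (iv).

### 4.1. Necessity

Reversals can be built from cheap tests that rarely sound an alarm.

**Proposition 4.2 (Small Tests).** *Fix $w\in W$, any two priors, and a measurable set $\Gamma\subseteq\{\theta<0\}$. Suppose $P_1>S_1$ and*

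$$
\mathbb E[s_u;\Gamma\mid\pi_1]/K_1<\mathbb E[s_v;\Gamma\mid\pi_2]/K_2 .
$$

*Then there is a one-period problem with a single binary source in which $u$ adopts with $\pi_1$ and $v$ does not adopt with $\pi_2$. If $\Gamma=\{\theta<0\}$, the source is MLR.*

**Proof.** Choose $t$ strictly between the two ratios. Let the source cost $\varepsilon t$ and give its low signal, the alarm, with probability $\varepsilon\mathbf 1_\Gamma(\theta)+\varepsilon^2$. This probability is decreasing in $\theta$ if $\Gamma=\{\theta<0\}$, so the source is then MLR.

For either DM, buying the signal and rejecting only after an alarm yields

$$
A+\varepsilon\big(\mathbb E[s;\Gamma]-tK\big)+o(\varepsilon).
$$

For small $\varepsilon$, this exceeds $A$ for $v$ and is less than $A$ for $u$.

There are three other ways for $u$ to use the signal. Always adopting is worse than adopting without paying. Always rejecting, and adopting only after an alarm, have values that tend to $u(w)<A_1$. Thus $u$ adopts immediately. □

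Now suppose (4) fails. Then $S_2>0$, so $P_1\ge S_1>0$. Multiply the mass that each prior places on $\{\theta\ge0\}$ by a common factor slightly greater than one, and renormalize. This preserves the LR order and the failure of (4), and it makes $P_1>S_1$. Proposition 4.2 with $\Gamma=\{\theta<0\}$ shows that (ii) fails.

### 4.2. Sufficiency

Waiting involves paying for a signal and observing it. We will show that each step preserves the ordering of residual regrets. The effect of a payment is described by

$$
F_i(y,r)=\frac{Y_i'(y)-rS_i'(y)}{S_i(y)}=\frac{K_i^++rK_i^-+(1-r)B_i}{S_i},\tag{5}
$$

where all terms are evaluated at wealth $y$. Since $F_i(y,1)=1/I_i$, condition (4) compares these functions at $r=1$. Reweighting the priors extends the comparison to every feasible level of residual regret.

**Proposition 4.3 (Ordering the Effect of Payments).** *Assume Theorem 4.1(iii). If $\pi_2\succeq_{LR}\pi_1$ and $S_1,S_2,P_1>0$, then for every $y\in W$,*

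$$
F_2(y,r)\ge F_1(y,r)\quad\text{for }0\le r\le\min\{1,P_1(y)/S_1(y)\}.
$$

**Proof.** Take $r>0$, multiply the mass of each prior on $\{\theta\ge0\}$ by $1/r$, and renormalize. The new priors are LR-ordered. Because $P_1/r\ge S_1$, DM $u$ weakly prefers adopting to rejecting with her new prior. Applying (4) and taking reciprocals gives

$$
\frac{K_2^+/r+K_2^-}{S_2}\ge\frac{K_1^+/r+K_1^-}{S_1}.
$$

Multiply by $r$ and add $(1-r)$ times the inequality $B_2/S_2\ge B_1/S_1$ of Proposition 3.2. This proves the claim for $r>0$, and continuity gives it for $r=0$. □

**Proof that (iii) implies (iv).** We use induction on $k$, for all wealth levels and all LR-ordered pairs of priors at once. If $P_1=0$, then $r^u_k=0$ and there is nothing to prove. So assume $P_1>0$, a property that does not depend on wealth.

By (2) and (3), $r^v_k$ is the minimum of $1$, $P_2/S_2$, and one term for each available source. The first two terms are at least $r^u_k$ by Proposition 3.2. This settles $k=0$.

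For $k\ge1$, fix a source $(c,L)$. Let the number $J_i$ be DM $i$'s expected utility from buying it at wealth $w$ and continuing optimally. Holding $J_i$ fixed, define

$$
R_i(y)=\frac{Y_i(y)-J_i}{S_i(y)},\qquad w-c\le y\le w .
$$

The term for this source is $R_2(w)$, so we must show that $R_2(w)\ge r^u_k(w,\pi_1)$.

*Step 1: Observing the signal.* Work at wealth $y_0=w-c$. For either DM, Bayes' rule gives

$$
Y(\pi)=\int Y(\Pi(\pi,x))f(x;\pi)\,dx,\qquad S(\Pi(\pi,x))f(x;\pi)=S(\pi)f(x;\hat\pi).
$$

Posterior downsides are positive because $L>0$. Therefore

$$
R_1(y_0)=\int r^u_{k-1}(y_0,\Pi(\pi_1,x))\,f(x;\hat\pi_1)\,dx ,
$$

and similarly for $R_2(y_0)$.

By Propositions 3.2 and 3.1(i), we can construct signals $\tilde x_i$ with densities $f(\cdot\,;\hat\pi_i)$ on one probability space so that $\tilde x_2\ge\tilde x_1$. The MLR property and Proposition 3.1(ii) give $\Pi(\pi_2,\tilde x_2)\succeq_{LR}\Pi(\pi_1,\tilde x_1)$. Applying the induction hypothesis and taking expectations yields

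$$
R_2(y_0)\ge R_1(y_0)\ge0 .\tag{6}
$$

*Step 2: Paying for the signal.* Imagine that $u$ pays gradually and may stop to adopt or reject at any point. Her value and residual regret when her wealth has fallen to $y$ are

$$
Z(y)=\max\{A_1(y),\,u(y),\,J_1\},\qquad m(y)=\frac{Y_1(y)-Z(y)}{S_1(y)} .
$$

The function $Z$ is increasing and Lipschitz on $[y_0,w]$, so $m$ is absolutely continuous. Since $J_1\le Y_1(y_0)\le Y_1(y)$, equation (3) gives

$$
0\le m(y)\le\min\{1,P_1(y)/S_1(y)\}.
$$

Proposition 4.3 therefore applies, and almost everywhere

$$
m'=F_1(y,m)-Z'/S_1\le F_1(y,m)\le F_2(y,m).
$$

By (5), this implies $(S_2m)'\le Y_2'=(S_2R_2)'$. Hence $S_2(R_2-m)$ is increasing on $[y_0,w]$. It is nonnegative at $y_0$, by (6) and the inequality $m\le R_1$. Consequently

$$
R_2(w)\ge m(w)\ge r^u_k(w,\pi_1),
$$

where the last inequality uses $Z(w)\le U^u_k(w,\pi_1)$. This completes the induction and the proof of Theorem 4.1. □

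### 4.3. Common Priors

Call a DM *monotone* if, in every MLR problem, her adoption is preserved by LR improvements in the prior. This is Theorem 4.1(i) with the DM compared to herself. By that theorem and Proposition 3.1(iii), $u$ is monotone if

$$
\omega(\theta)=u'(w+\theta)/s_u(\theta)\ \text{ is increasing on }\{\theta<0\}\text{ for each }w\in W.\tag{7}
$$

Linear and CARA utilities satisfy (7), with $\omega=1/|\theta|$ and $\omega=a/(1-e^{a\theta})$, respectively. So does any concave $u$ with $\rho_u\le1/\ell$, which is the kind of bound that SU impose. Indeed, $\omega'=\omega(\omega-\rho_u)$, and concavity gives $\omega\ge1/|\theta|$.

Call a prior *break-even* at $w$ if $P_u=S_u>0$.

**Proposition 4.4 (Nested Adoption Regions).** *If adoption regions are nested in every MLR problem, then*

$$
I_v(w,\pi)\le I_u(w,\pi)\quad\text{for all }w\in W\text{ and all break-even }\pi .\tag{8}
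$$

*Conversely, if at least one of the two DMs is monotone, then (8) implies all the statements of Theorem 4.1, and hence nesting.*

**Proof.** Necessity is the argument of Section 4.1 with $\pi_1=\pi_2$.

For the converse, scale $v$ so that $g(w)=1$ and put $\alpha=S_v/S_u\le1$. The index inequality says that $K_v-\alpha K_u\ge0$. Scaling up the mass on $\{\theta\ge0\}$ leaves $\alpha$ unchanged and preserves this inequality, since $v'\ge\alpha u'$ there. Thus (8) extends to all priors with $P_u\ge S_u$, the case $S_u=0$ being trivial.

Now take $\pi_1$ and $\pi_2$ as in Theorem 4.1(iii). Both DMs weakly prefer adopting to rejecting with either prior. Applying Theorem 4.1 to the monotone DM and herself gives one of the chains

$$
I_v(\pi_2)\le I_v(\pi_1)\le I_u(\pi_1),\qquad I_v(\pi_2)\le I_u(\pi_2)\le I_u(\pi_1).
$$

Either chain proves (4). □

Nesting has two direct consequences. The first concerns buying prices. Suppose $u$ would adopt if no information were available. If $v$ strictly prefers to buy a one-time MLR test at some price, then so does $u$. Otherwise $u$ would adopt, and nesting would make $v$ adopt too.

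The second concerns timing. Suppose there is one source per period, and the DMs share their initial wealth, prior, and signal sequence. Break ties in favor of adopting and then rejecting. If $v$ rejects while both are active, so does $u$, because rejection is a sure amount (SU, Proposition 8.1) and nesting rules out adoption. Hence, on every signal path, if $u$ adopts by a given date, then $v$ has adopted by that date.

## 5. Explicit Utility Conditions

At a given wealth $w$, write

$$
\bar u(\theta)=\frac{u(w+\theta)-u(w)}{u'(w)},\qquad\bar v(\theta)=\frac{v(w+\theta)-v(w)}{v'(w)} .
$$

A prior with one gain and one very small loss gives a simple necessary condition.

**Proposition 5.1 (A Restriction on Gains).** *If adoption regions are nested in every MLR problem, then*

$$
\bar v'(\theta)-\bar u'(\theta)\ge\tfrac12\Delta(w)\,\bar u(\theta)\quad\text{for all }w\in W\text{ and }0<\theta\le h .\tag{9}
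$$

**Proof.** Use the normalized utilities, and give $-z$ and $\theta$ weights proportional to $1$ and $|\bar u(-z)|/\bar u(\theta)$. This prior is break-even. As $z\downarrow0$, we have $\alpha=S_v/S_u=1-\frac12\Delta(w)z+o(z)$. Up to a positive normalizing factor,

$$
K_v-\alpha K_u=z\left[-\tfrac12\Delta(w)+\frac{\bar v'(\theta)-\bar u'(\theta)}{\bar u(\theta)}\right]+o(z).
$$

By (8), the bracket is nonnegative. □

### 5.1. Exponential Utilities

For CARA utilities, condition (9) at $\theta=h$ is also sufficient.

**Theorem 5.2 (Two CARA DMs).** *Let $u(y)=-e^{-ay}$ and $v(y)=-e^{-by}$ with $a>b>0$. Adoption regions are nested in every MLR problem if and only if*

$$
\frac{1-e^{-bh}}{1-e^{-ah}}\le\frac{a+b}{2a}.\tag{10}
$$

*In that case all the statements of Theorem 4.1 hold. For fixed $b$, condition (10) holds for every $a>b$ if and only if $bh\le\ln2$.*

**Proof.** See Appendix A.1. □

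The loss bound $\ell$ does not appear in (10). When $a=2b$, the condition reduces to $e^{bh}\le3$, the threshold reported in Section 2.2.

To see why gains matter, note that a test protects against losses, which $u$ values more than $v$ does. Its fee must be paid in every state. In good states $u$ minds the fee less than $v$ does, and this offsets her greater dislike of paying in bad states. When the gain is very large, both DMs are nearly satiated in the good state, and the offset disappears.

### 5.2. A Risk Tolerance Bound

SU construct reversals by lowering the utility of the worst outcome alone. That change concentrates the extra risk aversion in a narrow range of wealth. If the extra risk aversion is spread more evenly, a risk tolerance bound does exclude reversals.

**Proposition 5.3 (A Factor-of-Two Condition).** *Let $H=\max\{\ell,h\}$. Suppose that for each $w\in W$ there are positive numbers $\tau,\Delta_0,\Delta_1$ such that $0\le\rho_u\le1/\tau$ and $\Delta_0\le\Delta\le\Delta_1$ on $w+\Theta$, and*

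$$
H\le\tau\ln(2\Delta_0/\Delta_1).\tag{11}
$$

*Then all the statements of Theorem 4.1 hold. The number $2$ in (11) cannot be replaced by a larger constant.*

**Proof.** See Appendix A.2. □

For example, take power utilities with relative risk aversion $\gamma_u>\gamma_v\ge0$. We may use $\tau=(w-H)/\gamma_u$ and $\Delta_1/\Delta_0=(w+H)/(w-H)\le e^{2H/(w-H)}$. Adoption regions are then nested in every MLR problem if

$$
(\gamma_u+2)H\le(w-H)\ln2\quad\text{for all }w\in W .
$$

The proposition also gives a wealth effect. Let $u$ be a power utility with coefficient $\gamma>0$, and let $v(y)=u(y+d)$ with $d>0$. Then $\Delta(y)=\gamma d/(y(y+d))$, which varies by a factor of at most $((w+H)/(w-H))^2$. So with MLR signals, the richer DM adopts whenever the poorer one does, provided $(\gamma+4)H\le(w-H)\ln2$ on $W$.

## 6. Arbitrary Signals

Some tests violate the MLR property. An inspection might, for instance, detect a minor defect while missing a serious one. When all sources are allowed, the exact condition is (9) without the factor $\frac12$, imposed on losses as well as gains.

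**Theorem 6.1 (Exact Comparison with Arbitrary Signals).** *Let $u$ be at least as risk averse as $v$. Adoption regions are nested in every problem if and only if*

$$
\bar v'(\theta)-\bar u'(\theta)\ge\Delta(w)\,\bar u(\theta)\quad\text{for all }w\in W\text{ and }\theta\in\Theta .\tag{12}
$$

**Proof.** *Sufficiency.* Multiplying (12) at wealth $y$ by $v'(y)$ and taking expectations gives, for every prior,

$$
K_v\ge g(y)K_u+g'(y)\,(A_u-u(y)).\tag{13}
$$

We show by induction that

$$
A_v-U^v_k\ge g(w)\,(A_u-U^u_k).\tag{14}
$$

This implies nesting, because the right side is zero when $u$ adopts.

We check (14) with $U^v_k$ replaced by the value of each action. For adoption, the left side is zero and the right side is nonpositive. For rejection, note that $v-g(w)u$ is minimized at $w$. Hence

$$
A_v-v(w)\ge g(w)(A_u-u(w))\ge g(w)(A_u-U_k^u).
$$

For a source with cost $c$, define $J_u$, $J_v$, and $Z$ as in Section 4.2, and put $N(y)=A_u(y)-Z(y)$. Averaging the induction hypothesis over signals gives, at $y_0=w-c$,

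$$
A_v-J_v\ge g(y_0)(A_u-J_u)\ge g(y_0)N(y_0).\tag{15}
$$

On $[y_0,w]$, we have $N\le A_u-u(y)$ and, almost everywhere, $N'\le K_u$. Since $g'\ge0$, inequality (13) gives $(gN)'\le K_v=A_v'$. Integrating from $y_0$ to $w$ yields

$$
A_v(w)-J_v\ge g(w)N(w)\ge g(w)(A_u-U^u_k),
$$

which proves (14).

*Necessity.* Use the normalized utilities at $w$, and let $\chi=\bar v'-\bar u'-\Delta(w)\bar u$. Taylor expansion gives $\chi(\theta)=o(\theta)$ at zero. Suppose $\chi(\theta_0)<0$.

Choose $\theta_1$ near zero with sign opposite to that of $\theta_0$. Give $\theta_0$ and $\theta_1$ weights proportional to $1$ and $|\bar u(\theta_0)/\bar u(\theta_1)|$. The resulting prior has $\mathbb E[\bar u]=0$. If $\theta_1$ is close enough to zero, it also has $\mathbb E[\chi]<0$, and so $K_v<K_u$. Adding a little weight to the positive atom gives a prior $\mu$ with $P_u>S_u$ and $K_v<K_u$.

Let $\pi$ be an equal mixture of $\mu$ and a point mass at $-z$. As $z\downarrow0$, the difference $P_u-S_u$ has a positive limit, $K_v/K_u$ has a limit below one, and $s_v(-z)/s_u(-z)\to1$. For small $z$, Proposition 4.2 applies with $\pi_1=\pi_2=\pi$ and $\Gamma=\{-z\}$, so nesting fails. □

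**Proposition 6.2 (Two Special Cases).**

*(i) Let $v$ be linear and $u$ concave. For nesting in every problem, it is sufficient that $\rho_u$ be increasing on $W+\Theta$ and necessary that it be increasing on $W$.*

*(ii) For CARA utilities with $a>b>0$, nesting fails in some problem, however small $\ell$ and $h$ are.*

**Proof.** (i) Condition (12) becomes

$$
u'(w+\theta)\le u'(w)-\rho_u(w)\,(u(w+\theta)-u(w)).
$$

If $\rho_u$ is increasing, then $u'\circ u^{-1}$ is concave, and this is its tangent inequality. Conversely, for small $\theta>0$, adding the inequalities for $(w,\theta)$ and $(w+\theta,-\theta)$ gives $\rho_u(w+\theta)\ge\rho_u(w)$.

(ii) With $\xi=e^{-a\theta}$ and $\lambda=b/a$, condition (12) reads $\xi^\lambda\ge1+\lambda(\xi-1)$. By strict concavity, this is false for every $\xi\ne1$. □

Part (i) shows that SU's comparison of a CARA DM with a risk-neutral DM (their Proposition 8.2) does not need the MLR assumption. Part (ii) shows that Theorem 5.2 does need it.

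## 7. Discounting

Following SU, suppose utility is defined on net present value, with discount factor $\delta\in(0,1]$. Discounted costs are already covered, since costs may vary by period. We take the state to be the distribution of the discounted benefit, and write $\pi^\delta$ for the law of $\delta\tilde\theta$ under $\pi$. The only change in (2) is that the next state is $\Pi(\pi,x)^\delta$.

**Proposition 7.1 (Comparisons with Discounting).**

*(i) Suppose Theorem 4.1(iii) holds. Suppose also that, for one of the two DMs, $s(\delta\theta)/s(\theta)$ is increasing on $\{\theta<0\}$ at every $w\in W$. Then statements (i) and (iv) of that theorem hold with discounting.*

*(ii) Condition (12) implies nesting in every problem with discounting.*

**Proof.** (i) Only (6) needs a new argument. At wealth $y_0$,

$$
R_i=\frac{P_i(\pi_i)-P_i(\pi_i^\delta)}{S_i(\pi_i)}+\frac{S_i(\pi_i^\delta)}{S_i(\pi_i)}\cdot\frac{Y_i(\pi_i^\delta)-J_i}{S_i(\pi_i^\delta)} .
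$$

All three fractions are nonnegative, so it suffices to show that each is at least as large for $i=2$. For the first, repeat the argument for $P/S$ in Proposition 3.2. For the third, apply Step 1 to the LR-ordered priors $\pi_i^\delta$.

The second fraction is the expectation of $s(\delta\tilde\theta)/s(\tilde\theta)$ under $\hat\pi_i$. This integrand is pointwise at least as large for $v$ as for $u$, because $s_v/s_u$ is increasing. One of the two integrands is increasing, and $\hat\pi_2\succeq_{LR}\hat\pi_1$. So the expectations are ordered as required.

(ii) Only (15) needs a new argument. The function $v-g(y_0)u$ decreases below $y_0$ and increases above it. Thus, at wealth $y_0$,

$$
A_v(\pi)-A_v(\pi^\delta)\ge g(y_0)\,[A_u(\pi)-A_u(\pi^\delta)].
$$

Adding the averaged induction hypothesis gives (15). □

The extra assumption in (i) holds for linear utilities and for risk-averse CARA and power utilities. In each case $s(-z)$ is a power series in $z$ with nonnegative coefficients. Hence $\ln s(-z)$ is convex in $\ln z$, and $s(-\delta z)/s(-z)$ decreases in $z$. In particular, the sufficient conditions for exponential and power utilities in Section 5 remain valid for every discount factor.

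## 8. Conclusions

Whether risk aversion reliably delays adoption can be decided without solving a dynamic program. With MLR signals, the joint comparison in risk attitude and beliefs is determined by the price of a small chance of clairvoyance. With arbitrary signals, the comparison at a common prior is determined by the pointwise inequality (12).

For the two growers of the introduction, suppose utilities are exponential and the trials are MLR. If the system cannot yield more than about 69% of the bolder grower's risk tolerance, the cautious grower never buys on evidence that leaves her neighbor unconvinced.

Two questions remain open. If neither DM is monotone, we have shown that (8) is necessary for nesting in MLR problems and that (4) is sufficient, but we have not found the exact condition. For a fixed discount factor below one, we have proved only sufficiency.

## Appendix A

### A.1. Proof of Theorem 5.2

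Put $\lambda=b/a$, $\eta=1-e^{-ah}$, and $\kappa=(1-(1-\eta)^\lambda)/\eta$. Condition (10) says that $\kappa\le(1+\lambda)/2$.

*Necessity.* At $\theta=h$, condition (9) reads $\eta(1-\kappa)\ge(1-\lambda)\eta/2$. This is (10).

*An auxiliary inequality.* For $x>-1$, let $D(x)=1+\lambda x-(1+x)^\lambda$. Let $\tilde\zeta$ have a beta distribution with parameters $(2-\lambda,1+\lambda)$. Its $n$th moment is the ratio of rising factorials $(2-\lambda)_n/(3)_n$. Comparing with the binomial series gives

$$
D(x)=\tfrac12\lambda(1-\lambda)x^2\,\mathbb E\big[(1+x\tilde\zeta)^{-1}\big]
$$

for $|x|<1$, and by analyticity for all $x>-1$. Jensen's inequality then gives

$$
D(x)\ge\frac{\lambda(1-\lambda)x^2}{2\,(1+(2-\lambda)x/3)} .\tag{A.1}
$$

Assume (10), so that $D(-\eta)=\eta(\kappa-\lambda)\le\eta(1-\lambda)/2$. Combining this with (A.1) at $x=-\eta$ gives $1/\eta-\lambda\ge(2-\lambda)/3$. Using (A.1) again, for every $x>0$,

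$$
D(x)\,(1+x/\eta-\lambda x)\ge\tfrac12\lambda(1-\lambda)x^2\ge\lambda(\kappa-\lambda)x^2 .\tag{A.2}
$$

*Sufficiency.* Both DMs are monotone, so by Proposition 4.4 it suffices to verify (8). Take a break-even prior and let $\tilde\xi=e^{-a\tilde\theta}$. Then $\tilde\xi\ge1-\eta$ and $\mathbb E[\tilde\xi]=1$. Define

$$
m=\mathbb E[(\tilde\xi-1)^+]=\mathbb E[(1-\tilde\xi)^+]\in(0,\eta),\qquad M=\mathbb E[(\tilde\xi^\lambda-1)^+].
$$

For the normalized utilities, $K_u=1$ and $S_v/S_u=M/(\lambda m)$. Convexity gives $1-\xi^\lambda\le\kappa(1-\xi)$ on $[1-\eta,1]$, so

$$
K_v=\mathbb E[\tilde\xi^\lambda]\ge1+M-\kappa m .
$$

The desired inequality $K_v\ge S_v/S_u$ therefore follows if

$$
M(1-\lambda m)\le\lambda m(1-\kappa m).\tag{A.3}
$$

Let $p=\Pr(\tilde\xi>1)$ and $q=1-m/\eta$. Since $m\le\eta(1-p)$, we have $0<p\le q$. The function $\phi(t)=(1+t)^\lambda-1$ is concave with $\phi(0)=0$. With $x=m/q$, it follows that

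$$
M\le p\,\phi(m/p)\le q\,\phi(m/q)=\lambda m-qD(x).
$$

Because $1-\lambda m>0$, inequality (A.3) holds if $\lambda(\kappa-\lambda)m^2\le qD(x)(1-\lambda m)$. Dividing by $q^2$ and using $1/q=1+x/\eta$ shows that this follows from (A.2).

*The constant $\ln2$.* The ratio $\kappa$ increases with $h$, since it is the slope of a chord from the origin of the convex function $\eta\mapsto1-(1-\eta)^\lambda$. At $bh=\ln2$, condition (10) reduces to $2^t\ge1+t$ with $t=a/b>1$, which is true. So (10) holds for every $a>b$ when $bh\le\ln2$. As $a\to\infty$, condition (10) tends to $1-e^{-bh}\le1/2$. So it fails for large $a$ when $bh>\ln2$. □

### A.2. Proof of Proposition 5.3

Since $H<\tau$, the argument following (7) shows that $\omega$ is increasing and $u$ is monotone. It remains to verify (8). Translate $w$ to zero and use the normalized utilities, omitting the bars, so that $g(0)=1$.

Let $\psi(x)=x/(1-e^{-x})$. This function is increasing and satisfies $\psi(-x)=e^{-x}\psi(x)$. Put $\beta=\frac12\Delta_1\psi(H/\tau)$.

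*Losses.* Let $\theta=-z<0$ and $\sigma(\theta)=s_v(\theta)/s_u(\theta)$. This is the average of $g$ on $[\theta,0]$ with decreasing weights $u'$. On this interval $g'=g\Delta\le\Delta_1$, so

$$
\sigma(\theta)-g(\theta)\le\Delta_1z/2 .
$$

Also, $u'(t)\ge u'(\theta)e^{-(t-\theta)/\tau}$ on $[\theta,0]$. Integrating gives $zu'(\theta)\le\psi(z/\tau)s_u(\theta)$. Together these bounds yield

$$
v'(\theta)\ge\sigma(\theta)u'(\theta)-\beta s_u(\theta).\tag{A.4}
$$

*Gains.* For $\theta>0$, we have $g(\theta)-1\ge\Delta_0\theta$. Also, $u'(t)\le u'(\theta)e^{(\theta-t)/\tau}$ on $[0,\theta]$, so $\theta u'(\theta)\ge\psi(-\theta/\tau)u(\theta)$. Using (11),

$$
v'(\theta)-u'(\theta)\ge\Delta_0e^{-H/\tau}\psi(H/\tau)\,u(\theta)\ge\beta u(\theta).\tag{A.5}
$$

This also holds at $\theta=0$.

*Combining the bounds.* Integrate (A.4) and (A.5) against a break-even prior. The terms in $\beta$ cancel, leaving

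$$
K_v\ge K_u^++S_u\,\mathbb E[\sigma\omega\mid\hat\pi],\qquad\hat\pi\propto s_u\pi .
$$

Both $\sigma$ and $\omega$ are increasing, so their covariance is nonnegative. Their means under $\hat\pi$ are $\alpha=S_v/S_u\le1$ and $K_u^-/S_u$. Hence $K_v\ge K_u^++\alpha K_u^-\ge\alpha K_u$, which is (8).

*Sharpness.* Suppose $2$ is replaced by $C>2$. Take $u$ linear, so that $\tau$ may be arbitrarily large. Let $\Delta_0=1$ and $2<\Delta_1<C$, and fix $\theta\in(0,h]$ with $e^\theta-1<\Delta_1\theta/2$.

Choose $v$ so that $\Delta$ is continuous, takes values in $[1,\Delta_1]$, equals $\Delta_1$ at some $w\in W$, and equals $1$ outside a small neighborhood of $w$. The modified bound (11) holds. As the neighborhood shrinks, $\bar v'(\theta)\to e^\theta$, so (9) fails and the adoption regions are not always nested. □
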